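# Root-n estimation of the non-random coefficients in the random coefficients logit model: constructions and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random coefficients logit model, some coefficients are usually held non-random. When the distribution of the others is unknown, the standard identification argument for the non-random coefficients uses a set of covariate values of probability zero. This paper gives conditions under which they are nevertheless estimable at the rate $n^{-1/2}$, and conditions under which they are not. Suppose the covariates with random coefficients, and one covariate with a non-zero non-random coefficient of known sign, vary continuously on a small box. With $d$ random coefficients and at least $d+2$ alternatives, I construct moment conditions that identify the non-random coefficients, absent collinearity, for every mixing distribution. They give a root-$n$ asymptotically normal estimator when that distribution has finite moments. Fewer alternatives suffice if the box is suitably located. In contrast, consider binary choice in which the covariates with non-random coefficients have finite support and the others are bounded and continuous. There, no estimator is root-$n$ consistent on any open set of parameters. For a single intercept, with a bounded covariate density that is bounded below near zero, the minimax rate is exactly $\{(\log n)^d/n\}^{1/2}$.

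## 1 Introduction

Applications of the random coefficients (RC) logit model divide the covariates into two groups. The covariates $X$ carry RCs $\beta$ with distribution $F_0$. The covariates $W$, often including price, carry non-random coefficients (NRCs) $\alpha_0$. Rafi (2024) treats $F_0$ nonparametrically and states a root-$n$ normal limit for a class of averaging functionals. The NRCs are the simplest members of that class.

This paper asks when the root-$n$ rate is available for the NRCs. Rafi's theorem does not decide the question, because it assumes an eigenvalue bound that no data generating process satisfies (Lemma 2.1 below). There is also a reason to expect a negative answer. The NRCs are identified by comparing two alternatives with the same value of $X$. With continuous $X$ such ties have probability zero, and parameters identified on null sets are usually not root-$n$ estimable.

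The main result is that the rate is attainable in a wide range of designs. With three or more alternatives and one continuous covariate in $W$, choice probabilities obey a symmetry that moves information off the null set. This yields explicit moment conditions that hold for every $F_0$. Ties are not needed: with $d$ RCs and at least $d+2$ alternatives, any small box of covariate values will do. A different construction handles binary choice when all covariates vary continuously around zero. The resulting estimator requires no compact support, density or smoothness for $F_0$, so it covers normal, log-normal and finitely supported RCs.

Two lower bounds limit this improvement. In binary choice with finitely supported $W$ and bounded, continuous $X$, every estimator fails to be root-$n$ consistent on a dense set of fixed parameter values. When $W$ is an intercept and $X$ has a bounded density that is bounded below near zero, the loss is exactly a factor $(\log n)^{d/2}$.

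### 1.1 Related literature

Identification of the NRCs from ties is due to Fox et al. (2012). Escanciano (2023) shows that the distribution function and quantiles of the RCs have infinite efficiency bounds. Kong et al. (2026) allow NRCs and prove asymptotic normality for penalized fixed-grid estimators. Their centering is a pseudo-true value and their scaling may diverge. Ratios of NRCs on continuous covariates can be estimated by average derivatives, as in Powell et al. (1989), but that method does not recover their level relative to the logit error. I know of no earlier root-$n$ result for the whole vector $\alpha_0$ under local support conditions, and no earlier lower bound for it.

Chamberlain (1986) and Khan and Tamer (2010) connect identification on thin sets with zero information. Chen and Gao (2026) derive the slower minimax rates for integrals of Hölder functions over submanifolds. The positive results here escape those rates because the regression function satisfies differential equations.

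Several tools are borrowed. Eliminating a mixing distribution by orthogonality is the functional differencing of Bonhomme (2012). Allen and Rehbeck (2020) use symmetry of mixed derivatives to identify moments of RCs. The symmetry used here has the form of the equation of John (1938), and using a differential equation to restrict its solutions to a hyperplane is classical. The logit identity in Lemma A.1 is a binomial equation of the kind studied by Gelfand et al. (1989). The first-step analysis follows Newey (1997).

### 1.2 Structure of the rest of the paper

Section 2 gives the model and assumptions, and Section 3 defines the estimator. Section 4 states the positive results and then the lower bounds. Section 5 concludes. The theorems are proved in the appendix.

## 2 Setup

### 2.1 The model

The alternatives are $0,\dots,J$. Only differences from alternative $0$ matter, so let $W$ and $X$ be the $J\times d_W$ and $J\times d$ matrices of these differences, with $d_W,d\ge1$. Their joint distribution is $G_0$. For $u\in\mathbb R^J$, put $u_0=0$ and $\kappa_j(u)=e^{u_j}/\sum_{l=0}^Je^{u_l}$. The data are $n$ independent copies of $(Y,W,X)$, where
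$$\Pr(Y=j\mid W=w,X=x)=\int\kappa_j(w\alpha_0+xb)\,F_0(\mathrm db).$$
Write $\kappa=\kappa_0$ and
$$p_{\alpha,F}(w,x)=\int\kappa(w\alpha+xb)\,F(\mathrm db),\qquad p_0=p_{\alpha_0,F_0}.$$
Let $Z$ be the first column of $W$, and partition $W=(Z,R)$ and $\alpha=(a,\varrho')'$.

### 2.2 Why a new argument is needed

Assumption C.1(i) of Rafi (2024) requires the eigenvalues of the sieve information matrix $\mathcal I_n$ to stay away from zero as the sieve dimension $K_n$ grows. Let $h_0^2$ be the density of $F_0$. One diagonal block of $\mathcal I_n$ is the second moment matrix of the scores
$$2\int\kappa_Yh_0\psi_l\,\mathrm db\Big/\int\kappa_Yh_0^2\,\mathrm db,\qquad l=1,\dots,K_n,$$
where the $\psi_l$ are orthonormal and $\kappa_Y=\kappa_Y(W\alpha_0+Xb)$.

**Lemma 2.1.** *The smallest eigenvalue of $\mathcal I_n$ is at most $4(J+1)/K_n$.*

*Proof.* By Bessel's inequality and $\kappa_Y^2\le\kappa_Y$, the trace of this block is at most $4\,\mathbb E[1/\int\kappa_Yh_0^2\,\mathrm db]=4(J+1)$. □

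The approach below avoids estimating $F_0$.

### 2.3 Assumptions for the positive results

**Assumption 2.1.** $\mathcal A\subset\mathbb R^{d_W}$ is compact, $\alpha_0\in\operatorname{int}\mathcal A$, and $a>0$ on $\mathcal A$.

A coefficient known to be negative, such as that on price, is handled by changing the sign of $Z$.

**Assumption 2.2.** The entries of $(W,X)$ consist of $D$ continuous entries, which include those of $Z$ and $X$, and possibly some discrete entries. There is a known set $\Omega$, the product of a compact box with non-empty interior in $\mathbb R^D$ and a finite set of discrete values, with the following properties. Let $\lambda$ be the product of Lebesgue and counting measure on $\Omega$. Then $G_0\ge c_G\lambda$ for some $c_G>0$, and $\int r'r\,\mathrm d\lambda$ is non-singular if $d_W>1$.

The distribution $G_0$ need not be known or smooth, and it is unrestricted outside $\Omega$. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\lambda$ refer to $L^2(\lambda)$.

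**Assumption 2.3.** One of the following holds.

(a) $J\ge2$, and the interior of the $x$-factor of $\Omega$ contains a matrix of rank less than $J$.

(b) $J=1$, all entries are continuous, and the origin is interior to $\Omega$.

Part (a) holds automatically if $J>d$. For any $J\ge2$, it also holds if the interior of the box contains a tie between two alternatives.

## 3 The estimator

Theorem 4.1 supplies known functions $\phi_j(\cdot;\alpha)\in L^2(\lambda)$, $j\ge1$, that are smooth in $\alpha$. Rescale $\phi_j$ so that it and its $\alpha$-derivatives up to order three have norm at most $2^{-j}$ on a neighborhood of $\mathcal A$. The estimator has two steps.

1. Let $\psi$ be a basis for the functions on $\Omega$ that, for each discrete value, are polynomials of degree at most $N=\lceil n^{1/(8D)}\rceil$ in each continuous entry. Set $\psi=0$ outside $\Omega$. Regress $\mathbb I\{Y_i=0\}$ on $\psi_i=\psi(W_i,X_i)$ by least squares, obtaining a fitted function $\widehat p$ and residuals $\widehat\varepsilon_i$.
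2. Let $\widehat\alpha_n$ minimize $\sum_j\langle\phi_j(\cdot;\alpha),\widehat p\rangle^2$ over $\mathcal A$.

For the variance, define
$$\widehat\Gamma_j=\langle\partial_\alpha\phi_j(\cdot;\widehat\alpha_n),\widehat p\rangle,\qquad \widehat g=-\Big(\sum_j\widehat\Gamma_j\widehat\Gamma_j'\Big)^{-1}\sum_j\widehat\Gamma_j\phi_j(\cdot;\widehat\alpha_n),\tag{1}$$
together with $\widehat t=\int\psi\widehat g'\,\mathrm d\lambda$, $\widehat Q=n^{-1}\sum_i\psi_i\psi_i'$ and $\widehat\Sigma=n^{-1}\sum_i\widehat\varepsilon_i^2\psi_i\psi_i'$. Then set $\widehat V_n=\widehat t'\widehat Q^{-1}\widehat\Sigma\widehat Q^{-1}\widehat t$.

## 4 Theoretical results

### 4.1 Moment conditions that eliminate the distribution of RCs

**Theorem 4.1 (Moment conditions).** *Suppose Assumptions 2.1–2.3 hold. There are maps $\alpha\mapsto\phi_j(\cdot;\alpha)\in L^2(\lambda)$, infinitely differentiable near $\mathcal A$ and depending only on $\Omega$ and $\mathcal A$, such that for every probability measure $F_0$ on $\mathbb R^d$:*

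*(i) $\langle\phi_j(\cdot;\alpha),p_{\alpha,F_0}\rangle=0$ for all $j$ and all $\alpha\in\mathcal A$;*

*(ii) if $\alpha\in\mathcal A$ and $\langle\phi_j(\cdot;\alpha),p_0\rangle=0$ for all $j$, then $\alpha=\alpha_0$;*

*(iii) the vectors $\Gamma_j=\langle\partial_\alpha\phi_j(\cdot;\alpha_0),p_0\rangle$ span $\mathbb R^{d_W}$.*

*Consequently there is $C<\infty$, depending on $(\alpha_0,F_0)$, such that*
$$\|\alpha-\alpha_0\|\le C\,\|p_{\alpha,F}-p_0\|_\lambda\quad\text{for all }\alpha\in\mathcal A\text{ and all probability measures }F.\tag{2}$$

Inequality (2) says that no change in the distribution of RCs can imitate a change in the NRCs, even to first order. It does not require $F_0$ to be identified.

Under Assumption 2.3(a) the construction has two ingredients. If $k$ is an integer vector with $k'x=0$, then $\beta$ cancels from a certain product of powers of the logit probabilities. This gives a differential equation for $p_0$ that involves only $\alpha_0$, but it holds only on the null set $\{k'x=0\}$. Next, take $\omega\neq0$ orthogonal to $k$, which is possible because $J\ge2$. The mixed derivative of $p_0$ along $k$ in $x$ and along $\omega$ in $z$ equals the mixed derivative along $\omega$ in $x$ and along $k$ in $z$. The first crosses the null set and the second stays parallel to it. Integration by parts then converts the equation into an integral over a set of positive probability.

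Under Assumption 2.3(b), the proof recovers a harmonic function from the poles of the logistic function. The coefficient $a_0^2$ appears in its Laplace equation.

### 4.2 Asymptotic normality

**Theorem 4.2 (Root-$n$ inference).** *Suppose Assumptions 2.1–2.3 hold and $F_0$ has finite moments of all orders. Then $\sqrt n(\widehat\alpha_n-\alpha_0)\xrightarrow{\mathrm d}\mathcal N(0,V)$ for a finite, positive definite $V$, and $\widehat V_n\xrightarrow{\mathrm p}V$.*

The moments are used only to make $p_0$ smooth for the first step. The estimator is not claimed to be efficient.

### 4.3 Lower bounds with discrete covariates

Now let $J=1$ and drop Assumptions 2.1–2.3. Let $\mathcal A$ be compact with non-empty interior, and let $\mathcal B\subset\mathbb R^d$ be a compact box with non-empty interior. Fix any integer $s\ge1$. Let $\Theta_s$ be the set of pairs $(\alpha,f)$ in which $\alpha\in\operatorname{int}\mathcal A$ and $f\in C^s(\mathcal B)$ is a strictly positive density. Give it the product of the Euclidean and $C^s$ topologies. Estimators may depend on $G_0$.

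**Theorem 4.3 (No root-$n$ estimator).** *Suppose $J=1$, $W$ has finite support, $X$ is bounded, and $\Pr(X=0)=0$. Fix a unit vector $u$ and any estimators $T_n$ of $u'\alpha$. The set of $(\alpha,f)$ at which $\sqrt n(T_n-u'\alpha)=O_{\mathrm p}(1)$ is meagre in $\Theta_s$. In particular, its complement is dense.*

The failure occurs at fixed parameter values. Some of them satisfy the smoothness restriction in Assumption 4.3 of Rafi (2024), because that restriction defines a non-empty open subset of $\Theta_s$. Comparison with Theorem 4.2 shows that the root-$n$ rate is lost when a continuous $W$ is replaced by one on a finite grid, however fine.

**Theorem 4.4 (Exact rate for an intercept).** *Suppose $J=1$ and $W\equiv1$. Suppose $X$ is bounded and has a bounded density that is bounded away from zero near the origin. Let $r_n=\{(\log n)^d/n\}^{1/2}$.*

*(i) For every non-empty open $U\subset\Theta_s$ there is $c>0$ such that*
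$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{(\alpha,f)\in U}\Pr\nolimits_{\alpha,f}(|T_n-\alpha|\ge cr_n)\ge1/4.$$

*(ii) There is an estimator with $T_n-\alpha=O_{\mathrm p}(r_n)$ uniformly over $\alpha\in\mathcal A$ and all distributions on $\mathcal B$.*

The rate does not depend on $s$, so no finite amount of smoothness of the RC density improves it.

## 5 Conclusion

Identification through ties does not by itself determine the rate for the NRCs. Under Assumptions 2.1–2.3 and finite moments they are root-$n$ estimable. In binary choice with finitely supported $W$ and bounded, continuous $X$ they are not. Two cases remain open. One is three or more alternatives with entirely discrete $W$, which includes the simulation design of Rafi (2024). The other is continuous covariates on a box that fails Assumption 2.3.

## References

Allen, R., and J. Rehbeck. 2020. "Identification of Random Coefficient Latent Utility Models." arXiv:2003.00276.

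Bonhomme, S. 2012. "Functional Differencing." *Econometrica* 80: 1337–1385.

Chamberlain, G. 1986. "Asymptotic Efficiency in Semi-parametric Models with Censoring." *Journal of Econometrics* 32: 189–218.

Chen, X., and W. Y. Gao. 2026. "Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals." arXiv:2507.12673.

Escanciano, J. C. 2023. "Irregular Identification of Structural Models with Nonparametric Unobserved Heterogeneity." *Journal of Econometrics*. arXiv:2005.08611.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari. 2012. "The Random Coefficients Logit Model Is Identified." *Journal of Econometrics* 166: 204–212.

Gelfand, I. M., A. V. Zelevinsky, and M. M. Kapranov. 1989. "Hypergeometric Functions and Toral Manifolds." *Functional Analysis and Its Applications* 23: 94–106.

John, F. 1938. "The Ultrahyperbolic Differential Equation with Four Independent Variables." *Duke Mathematical Journal* 4: 300–322.

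Khan, S., and E. Tamer. 2010. "Irregular Identification, Support Conditions, and Inverse Weight Estimation." *Econometrica* 78: 2021–2042.

Kong, L., M. Osterhaus, and M. Pen. 2026. "From Dense Grids to Valid Inference: Accounting for Regularization Bias in Nonparametric Random Coefficient Models." arXiv:2607.25416.

Newey, W. K. 1997. "Convergence Rates and Asymptotic Normality for Series Estimators." *Journal of Econometrics* 79: 147–168.

Powell, J. L., J. H. Stock, and T. M. Stoker. 1989. "Semiparametric Estimation of Index Coefficients." *Econometrica* 57: 1403–1430.

Rafi, A. 2024. "Nonparametric Inference for a Class of Functionals in the Random Coefficients Logit Model." Working paper, Northwestern University.

# Appendix

Constants $C$ may change from line to line. Auxiliary notation is local to each section. A family of test functions is called *total* if zero is the only continuous function orthogonal to all of its members.

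## A Proof of Theorem 4.1 with three or more alternatives

### A.1 Additional definitions and lemmas

Fix $k\in\mathbb Z^J\setminus\{0\}$ and $\omega\in\mathbb R^J\setminus\{0\}$ with $\omega'k=0$. Put $k_0=-\sum_{j\ge1}k_j$, and let $k_j^+$ and $k_j^-$ be the positive and negative parts of $k_j$. With $[y]_i=y(y-1)\cdots(y-i+1)$, define polynomials on $\mathbb R^J$ by
$$L_\pm(t)=\Big[-1-\sum_{j=1}^Jt_j\Big]_{k_0^\pm}\ \prod_{j=1}^J[t_j]_{k_j^\pm}.$$
They have the same degree, $q=\sum_{j=0}^Jk_j^+$. For $\sigma>0$ and $c\in\mathbb R$, let
$$\Psi_{\sigma,c}(u)=\{L_+(\partial/\sigma)-e^{\sigma k'u+c}L_-(\partial/\sigma)\}(\omega'\partial)^d\kappa(u).$$

**Lemma A.1.** *$\Psi_{1,0}\equiv0$.*

*Proof.* Let $u_0$ vary for the moment, and put $\zeta_j=e^{u_j}$. Then $[\partial_j]_i=\zeta_j^i(\partial/\partial\zeta_j)^i$ and $e^{-u_0}\kappa=1/\sum_j\zeta_j$. Hence, for $\gamma\in\mathbb Z_+^{J+1}$,
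$$\prod_{j=0}^J[\partial_j]_{\gamma_j}(e^{-u_0}\kappa)=(-1)^{|\gamma|}|\gamma|!\,e^{-u_0}\kappa\prod_{j=0}^J\kappa_j^{\gamma_j}.\tag{3}$$
Moving $e^{-u_0}$ to the left replaces $\partial_0$ by $\partial_0-1$. On $\kappa$ and its derivatives, $\partial_0=-\sum_{j\ge1}\partial_j$. Therefore $L_\pm(\partial)\kappa=(-1)^qq!\,\kappa\prod_j\kappa_j^{k_j^\pm}$. At $u_0=0$ the ratio of these two expressions is $e^{k'u}$. Finally, $\omega'\partial$ commutes with multiplication by $e^{k'u}$. □

Let $\mathcal M=\{x:k'x=0\}$. Every $x$ can be written uniquely as $\bar x+k\delta'$ with $\bar x\in\mathcal M$ and $\delta\in\mathbb R^d$. Normalize Lebesgue measure on $\mathcal M$ so that $\mathrm dx=\mathrm d\bar x\,\mathrm d\delta$. Put $D_\omega=\omega'\partial_z$ and $D_k=k'\partial_z$. Let $E_l$ be the derivative in the direction that adds $\omega$ to column $l$ of $\bar x$. This direction lies in $\mathcal M$.

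**Lemma A.2.** *Let $f(z,r,x)=\kappa(w\alpha_0+xb)$ with $b\in\mathbb R^d$, and let $\eta>0$. Then*
$$D_\omega^df(z,r,\bar x)=\int_{[0,\eta]^d}\prod_{l=1}^d\Big\{\frac{D_\omega}\eta-\Big(1-\frac{\delta_l}\eta\Big)E_lD_k\Big\}f(z,r,\bar x+k\delta')\,\mathrm d\delta.$$

*Proof.* For smooth $g$, integrating the derivative of $(1-y/\eta)g(y)$ gives $g(0)=\int_0^\eta\{g(y)/\eta-(1-y/\eta)g'(y)\}\,\mathrm dy$. Apply this in each coordinate of $\delta$ to $D_\omega^df$, and assign one factor $D_\omega$ to each coordinate. Then use $\partial_{\delta_l}D_\omega f=E_lD_kf$, which holds because both sides equal $a_0b_l(k'\partial)(\omega'\partial)\kappa$. □

**Lemma A.3.** *Let $\xi$ be any random vector with $k'\xi=0$.*

*(i) If $\mathbb E\Psi_{\sigma,c}(u+\xi)=0$ on a non-empty open set of $u$, then $(\sigma,c)=(1,0)$.*

*(ii) Let $\dot\Psi$ be the derivative of $\Psi_{\sigma,c}$ at $(1,0)$ in the direction $(\dot\sigma,\dot c)$. If $\mathbb E\dot\Psi(u+\xi)=0$ on a non-empty open set of $u$, then $\dot\sigma=\dot c=0$.*

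*Proof.* Write $\Psi$ for either function, with $\sigma=1$ in case (ii).

*Step 1: removing $\xi$.* The function $\kappa$ is holomorphic and bounded by one where $\max_j|\operatorname{Im}u_j|<\pi/2$, and $k'(u+\xi)=k'u$. So $\mathbb E\Psi(u+\xi)$ is real analytic, vanishes on $\mathbb R^J$, and can be differentiated under the expectation.

Let $\mathcal P(t)=t_1\cdots t_J$, $\mathcal Q(t)=\mathcal P(t)\mathcal P(t-\sigma k)^2$ and $\widetilde\Psi=\mathcal Q(\partial)\Psi$. For any polynomial $\mathcal R$,
$$\mathcal R(\partial)(e^{\sigma k'u}g)=e^{\sigma k'u}\mathcal R(\partial+\sigma k)g,\qquad\mathcal R(\partial)(k'u\cdot g)=k'u\cdot\mathcal R(\partial)g+(k'\nabla\mathcal R)(\partial)g.$$
Now $\mathcal P$ divides $\mathcal Q$, and $\mathcal P^2$ divides $\mathcal Q(\cdot+\sigma k)$. Hence $\widetilde\Psi$ is a finite sum of terms, each a function of $k'u$ times a derivative of $\mathcal P(\partial)\kappa$. By (3), $\mathcal P(\partial)\kappa$ is a multiple of $\kappa_0\cdots\kappa_J$. This product and its derivatives are $O(e^{-\max_j|u_j|})$.

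Thus $\widetilde\Psi$ decays exponentially on each hyperplane on which $k'u$ is constant, and its Fourier transform along that hyperplane is real analytic. Since $\mathbb E\widetilde\Psi(u+\xi)=0$, the product of this transform with the characteristic function of $\xi$ is zero. The characteristic function is non-zero near the origin, so $\widetilde\Psi\equiv0$.

*Step 2: case (i).* Where $\sum_je^{\operatorname{Re}u_j}<1$ we have $\kappa(u)=\sum_\gamma A_\gamma e^{\gamma'u}$. Here $A_\gamma=(-1)^{|\gamma|}|\gamma|!/\gamma!$ for $\gamma\in\mathbb Z_+^J$, and $A_\gamma=0$ otherwise. This gives an absolutely convergent exponential series for $\widetilde\Psi$. Its coefficients are mean values over $\operatorname{Im}u$, so they all vanish:
$$\mathcal Q(\gamma)(\omega'\gamma)^d\{A_\gamma L_+(\gamma/\sigma)-e^cA_{\gamma-\sigma k}L_-(\gamma/\sigma-k)\}=0.$$
Take $\gamma=Mt$, where $t$ has positive integer entries, $\omega't\ne0$, and $M$ is a large integer. Then $\mathcal Q(\gamma)(\omega'\gamma)^dA_\gamma L_+(\gamma/\sigma)\neq0$. So $A_{\gamma-\sigma k}\ne0$, and $\sigma k$ is an integer vector. With $t_0=-\sum_{j\ge1}t_j$, as $M\to\infty$,
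$$\frac{A_\gamma}{A_{\gamma-\sigma k}}\to\prod_{j=0}^Jt_j^{-\sigma k_j},\qquad\frac{L_+(\gamma/\sigma)}{L_-(\gamma/\sigma-k)}\to\prod_{j=0}^Jt_j^{k_j}.$$
Therefore $\prod_{j=0}^J|t_j|^{(1-\sigma)k_j}=e^c$. By homogeneity and continuity this holds on the open positive orthant. Choose $j\ge1$ with $k_j\ne0$ and let $t_j\to0$. Because $J\ge2$, the other factors have positive finite limits. This forces $\sigma=1$, and then $c=0$.

*Step 3: case (ii).* On the same domain, $\widetilde\Psi=S_1-\dot\sigma(k'u)S_2$. Both $S_1$ and $S_2$ have period $2\pi\mathrm i$ in each coordinate, and
$$S_2=\sum_\gamma\mathcal Q(\gamma+k)(\omega'\gamma)^dL_-(\gamma)A_\gamma e^{(\gamma+k)'u}\not\equiv0.$$
Shifting by $2\pi\mathrm i$ a coordinate with $k_j\ne0$ gives $\dot\sigma=0$. Then $\widetilde\Psi=-\dot cS_2$, so $\dot c=0$. □

### A.2 The proof of Theorem 4.1 under Assumption 2.3(a)

Let $x_*$ be an interior point of the $x$-box with $k_*'x_*=0$ for some real $k_*\neq0$. For $k$ near $k_*$, the matrix $(I-kk'/k'k)x_*$ is also interior and is annihilated by $k'$. By rescaling rational vectors, we obtain $J$ linearly independent integer vectors $k$ for which $\mathcal M$ meets the interior of the box.

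For each such $k$, choose $\omega$, an open ball $\mathcal M_0\subset\mathcal M$ and $\eta>0$ so that $\bar x+k\delta'$ lies in the box for all $\bar x\in\mathcal M_0$ and $\delta\in[0,\eta]^d$. Take a countable total family of smooth functions $\chi(z,r,\bar x)$ that are compactly supported in $(z,\bar x)$, with $z$ interior and $\bar x\in\mathcal M_0$. For each $\chi$ define
$$\phi(w,\bar x+k\delta';\alpha)=\mathbb I\{\delta\in[0,\eta]^d\}\prod_{l=1}^d\Big\{-\frac{D_\omega}\eta-\Big(1-\frac{\delta_l}\eta\Big)E_lD_k\Big\}\chi_\alpha,$$
where
$$\chi_\alpha=L_+(-\partial_z/a)\chi-L_-(-\partial_z/a)(e^{k'w\alpha}\chi).$$
These bounded functions, collected over $k$ and $\chi$, are the $\phi_j$. They are smooth in $\alpha$.

Put $\sigma=a/a_0$ and $c(r)=k'r(\varrho-\sigma\varrho_0)$, so that $k'w\alpha=\sigma k'(w\alpha_0+\bar xb)+c(r)$ for every $b$. For fixed $b$, integrate by parts in $(z,\bar x)$, apply Lemma A.2, and integrate by parts in $z$ again. Both sides of the resulting identity are bounded uniformly in $b$, so it can be integrated against any $F_0$:
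$$\langle\phi(\cdot;\alpha),p_0\rangle=a_0^d\int\chi(z,r,\bar x)\,\mathbb E\Psi_{\sigma,c(r)}(w\alpha_0+\bar x\beta)\,\mathrm dz\,\mathrm d\bar x\,\lambda_R(\mathrm dr).\tag{4}$$
Here $\lambda_R$ is the $r$-factor of $\lambda$. The calculation is valid for any $\alpha_0\in\mathcal A$, so Lemma A.1 gives (i).

Suppose (4) vanishes for all $k$ and $\chi$. The expectation is continuous in $(z,r,\bar x)$, so it vanishes everywhere. Lemma A.3(i) gives $a=a_0$ and $k'r(\varrho-\varrho_0)=0$ for all $r$ in the support of $\lambda_R$. The $J$ vectors $k$ are independent and $\int r'r\,\mathrm d\lambda$ is non-singular, so $\varrho=\varrho_0$. This proves (ii).

Suppose $\dot\alpha'\Gamma_j=0$ for all $j$. Differentiate (4) and apply Lemma A.3(ii) with $\dot\sigma=\dot a/a_0$ and $\dot c=k'r(\dot\varrho-\dot\sigma\varrho_0)$. The same reasoning gives $\dot\alpha=0$, which proves (iii).

It remains to deduce (2) from (i)–(iii). With the scaling of Section 3, $\mathcal T_\alpha f=(\langle\phi_j(\cdot;\alpha),f\rangle)_{j\ge1}$ defines an operator $L^2(\lambda)\to\ell^2$ of norm at most one. It is twice continuously differentiable in $\alpha$. The map $\alpha\mapsto\mathcal T_\alpha p_0$ vanishes only at $\alpha_0$, where its derivative is injective. By compactness,
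$$\|\alpha-\alpha_0\|\le C\|\mathcal T_\alpha p_0\|=C\|\mathcal T_\alpha(p_0-p_{\alpha,F})\|\le C\|p_0-p_{\alpha,F}\|_\lambda.\qquad□$$

## B Proof of Theorem 4.1 with two alternatives

Under Assumption 2.3(b), collect $(r,x)$ in a vector $\tilde x\in\mathbb R^{D-1}$ with coefficient $\tilde\beta=(\varrho_0',\beta')'$. Choose $c_0>0$ so that $\Omega$ contains $\{|z|\le3c_0,\ \|\tilde x\|\le3c_0\}$.

*Step 1: a harmonic function.* For $f\in L^2(\lambda)$, $q\ge1/(3c_0)$ and $|t|\le3c_0q$, let $\bar f(t,q)$ be the average of $f(t/q,\theta/q)$ over $\theta$ in the unit ball of $\mathbb R^{D-1}$. Jensen's inequality gives
$$\int_{|t|\le3c_0q}\bar f(t,q)^2\,\mathrm dt\le Cq^D\|f\|_\lambda^2.\tag{5}$$
Fix an odd integer $\ell\ge D+3$, and define the distribution $\mathsf Uf=q^{-1}\partial_t^\ell\bar f$.

We have $\bar p_0(t,q)=\mathbb E\kappa((a_0t+B)/q)$, where $B=\theta'\tilde\beta$ and $\theta$ is uniform on the ball, independently of $\beta$. The partial fraction expansion of $\kappa(u)=1/(1+e^u)$ gives $\kappa^{(\ell)}(u)=\ell!\sum_{m\in2\mathbb Z+1}(u-\mathrm i\pi m)^{-\ell-1}$. Therefore $\mathsf Up_0=H+\mathsf DH$, where
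$$H(t,q)=2a_0^\ell\,\ell!\,\operatorname{Re}\mathbb E(a_0t+B-\mathrm i\pi q)^{-\ell-1},\qquad\mathsf Dg(t,q)=\sum_{m=3,5,\dots}g(t,mq).$$
The function $H$ satisfies $|H|\le Cq^{-\ell-1}$ and $\pi^2H_{tt}+a_0^2H_{qq}=0$. By dominated convergence, $q^{\ell+1}H(0,q)$ has a non-zero limit as $q\to\infty$. So $H_{qq}$ is not identically zero on the sector
$$S=\{(t,q):q>1/c_0,\ |t|<c_0q\}.$$

*Step 2: recovering $H$ by a bounded operator.* Let $\chi$ be a smooth radial probability density supported in the unit disc. Choose $0<\epsilon\le1$ with $\epsilon\le c_0a$ on a neighborhood of $\mathcal A$, and put
$$\mathsf M_ag(t,q)=\int g(t+\epsilon qy_1/a,\ q+\epsilon qy_2/\pi)\,\chi(y)\,\mathrm dy.$$
The mean value property gives $\mathsf M_{a_0}H=H$. For $(t,q)\in S$, the points $(t',q')$ that are averaged satisfy $|t'|<2c_0q$ and $2q/3\le q'\le4q/3$. So they lie in the domain of $\bar f$, and $(t',mq')\in S$ for $m\ge3$.

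Let $\mathbb B$ be the Banach space of continuous functions on $S$ with norm $\sup q^4|g|$. Both $\mathsf D$ and $\mathsf M_a\mathsf D$ act on $\mathbb B$ with norm at most $\sum_{m=3,5,\dots}(2m/3)^{-4}<1/2$.

The kernel of $\mathsf M_a$ is smooth, and its $\ell$th derivative in $t'$ is $O(q^{-\ell-2})$. Integration by parts, (5) and the Cauchy–Schwarz inequality give
$$|\mathsf M_a\mathsf Uf(t,q)|\le Cq^{-\ell-1+(D-1)/2}\|f\|_\lambda.$$
So $\mathsf M_a\mathsf U$ is bounded from $L^2(\lambda)$ to $\mathbb B$. Derivatives of the kernel in $a$ satisfy bounds of the same order. Hence
$$\mathsf H_a=(I+\mathsf M_a\mathsf D)^{-1}\mathsf M_a\mathsf U:L^2(\lambda)\to\mathbb B$$
is bounded and smooth in $a$. Applying $\mathsf M_{a_0}$ to $\mathsf Up_0=H+\mathsf DH$ shows that $\mathsf H_{a_0}p_0=H$.

*Step 3: the moment conditions.* Consider the distributions
$$\mathsf Uf-(I+\mathsf D)\mathsf H_af,\qquad(\pi^2\partial_t^2+a^2\partial_q^2)\mathsf H_af,\qquad(a\nabla_r-\varrho\,\partial_z)f.\tag{6}$$
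The first two are defined on $S$ and the third on $\operatorname{int}\Omega$. Pair them with countable total families of smooth, compactly supported functions. Each pairing is a bounded functional of $f$ that is smooth in $\alpha$. Let the $\phi_j$ be the Riesz representers. All three expressions vanish at $(\alpha,f)=(\alpha_0,p_0)$, for any $\alpha_0\in\mathcal A$. This proves (i).

Suppose they vanish at $(\alpha,p_0)$. Since $I+\mathsf D$ is invertible, the first gives $\mathsf H_ap_0=H$. The second then gives $(a^2-a_0^2)H_{qq}=0$, so $a=a_0$. The third gives $\varrho=\varrho_0$, because $\kappa'<0$. This proves (ii).

Suppose their derivatives at $(\alpha_0,p_0)$ vanish in the direction $\dot\alpha$. The first gives $\dot a\,(\partial_a\mathsf H_a)p_0=0$ at $a=a_0$. The second then gives $2a_0\dot aH_{qq}=0$, so $\dot a=0$, and the third gives $\dot\varrho=0$. This proves (iii). Inequality (2) follows as in Appendix A.2. □

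## C Proof of Theorem 4.2

*The first step.* The estimators do not depend on the choice of basis, so take $\psi$ orthonormal in $L^2(G_0)$. Its dimension is $K=O(n^{1/8})$. By $G_0\ge c_G\lambda$ and expansion in Legendre polynomials, $\sup\|\psi\|^2\le CN^{2D}=O(n^{1/4})$. Let $\varepsilon_i=\mathbb I\{Y_i=0\}-p_0(W_i,X_i)$ and $\bar\varepsilon=n^{-1}\sum_i\psi_i\varepsilon_i$. Then
$$\mathbb E\|\widehat Q-I\|^2\le K\sup\|\psi\|^2/n=O(n^{-5/8}),\qquad\mathbb E\|\bar\varepsilon\|^2\le K/n=O(n^{-7/8}).$$
The moment assumption makes $p_0$ infinitely differentiable. By Jackson's theorem there are coefficients $\pi_n$ with $\sup_\Omega|p_0-\psi'\pi_n|=O(n^{-1})$. The least squares coefficients therefore satisfy
$$\widehat\pi-\pi_n=\bar\varepsilon+O_{\mathrm p}(n^{-3/4}).\tag{7}$$
In particular, $\|\widehat p-p_0\|_\lambda=O_{\mathrm p}(n^{-7/16})$ and $\sup_\Omega|\widehat p-p_0|=o_{\mathrm p}(1)$.

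Let $\varphi=\mathrm d\lambda/\mathrm dG_0\le1/c_G$. For fixed $g\in L^2(\lambda)$, the function $\langle g,\psi\rangle'\psi$ is the $L^2(G_0)$ projection of $\varphi g$ on the span of $\psi$. It converges to $\varphi g$, because polynomials are dense in $L^2(G_0|_\Omega)$. So (7) gives
$$\sqrt n\,\langle g,\widehat p-p_0\rangle=n^{-1/2}\sum_i(\varphi g)(W_i,X_i)\varepsilon_i+o_{\mathrm p}(1).\tag{8}$$

*The second step.* By the definition of $\widehat\alpha_n$ and Theorem 4.1(i), $\|\mathcal T_{\widehat\alpha_n}\widehat p\|\le\|\mathcal T_{\alpha_0}\widehat p\|\le\|\widehat p-p_0\|_\lambda$. As in Appendix A.2,
$$\|\widehat\alpha_n-\alpha_0\|\le C\|\mathcal T_{\widehat\alpha_n}p_0\|\le2C\|\widehat p-p_0\|_\lambda.$$
Thus $\widehat\alpha_n$ is interior with probability tending to one. Expanding its first-order condition gives
$$\widehat\alpha_n-\alpha_0=\langle g,\widehat p-p_0\rangle+O_{\mathrm p}(\|\widehat p-p_0\|_\lambda^2),$$
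where $g$ is (1) evaluated at $(\alpha_0,p_0)$. By (8), the limit is normal with $V=\mathbb E[p_0(1-p_0)\varphi^2gg']$. Differentiating Theorem 4.1(i) gives $\langle g,\partial_{\alpha'}p_{\alpha,F_0}\rangle=I$ at $\alpha_0$. So the entries of $g$ are linearly independent, and $V$ is positive definite.

*The variance.* Let $t=\int\psi g'\,\mathrm d\lambda$ and $\Sigma=\mathbb E[\varepsilon_i^2\psi_i\psi_i']$. Bessel's inequality gives $\|t\|\le C$ and $\|\widehat t-t\|\le C\|\widehat g-g\|_\lambda=o_{\mathrm p}(1)$. Uniform consistency of $\widehat p$ and the second moment bound used for $\widehat Q$ give $\widehat\Sigma-\Sigma=o_{\mathrm p}(1)$ in operator norm. Hence $\widehat V_n=t'\Sigma t+o_{\mathrm p}(1)$. Finally, $t'\Sigma t\to V$ by convergence of the projections. □

## D Proofs of the lower bounds

### D.1 Additional definitions and lemmas

Here $J=1$, and $\|\cdot\|_G$ is the $L^2(G_0)$ norm. Fix $(\alpha,f)\in\Theta_s$ and a unit vector $u$. Put $S=u'\partial_\alpha p_{\alpha,f}$ and $\mathcal K\nu=\int\kappa(w\alpha+xb)\nu(b)\,\mathrm db$. Choice probabilities are bounded away from zero and one. Suppose $\int\nu=0$, $t>0$ and $(\alpha+tu,f-t\nu)\in\Theta_s$. By Taylor's theorem and Pinsker's inequality, the total variation distance between the two laws of the sample is at most
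$$C\sqrt n\,\{t\,\|S-\mathcal K\nu\|_G+t^2(1+\|\nu\|_{L^1})\}.\tag{9}$$

Call $\alpha$ *generic* if $(w\pm\tilde w)\alpha\ne0$ whenever $w,\tilde w$ are support points of $W$ with $w\pm\tilde w\ne0$. This excludes finitely many hyperplanes.

**Lemma D.1.** *Under the conditions of Theorem 4.3, let $\alpha$ be generic. Then the infimum of $\|S-\mathcal K\nu\|_G$ over $\nu\in C_c^\infty(\operatorname{int}\mathcal B)$ with $\int\nu=0$ is zero.*

*Proof.* Let $\phi\in L^2(G_0)$ be orthogonal to every such $\mathcal K\nu$. It suffices to show that $\phi$ is orthogonal to $S$. The function $H(b)=\mathbb E[\phi\cdot(\kappa-\frac12)(W\alpha+Xb)]$ is constant on $\operatorname{int}\mathcal B$. It is real analytic, so it is constant on $\mathbb R^d$.

Let $\mathcal W_+$ consist of those $w$ with $v_w=w\alpha>0$ for which $w$ or $-w$ is a support point. By genericity, the numbers $v_w$ are distinct. For $w\in\mathcal W_+$, define
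$$\mu_w(A)=\mathbb E[\phi\,\mathbb I\{W=w,X\in A\}]-\mathbb E[\phi\,\mathbb I\{W=-w,-X\in A\}].$$
Also put $\mu_0(A)=\mathbb E[\phi\,\mathbb I\{W=0,X\in A\}]$ and $v_0=0$. Since $\kappa-\frac12$ is odd,
$$H(b)=\sum_{w\in\mathcal W_+\cup\{0\}}\int(\kappa-\tfrac12)(v_w+xb)\,\mu_w(\mathrm dx),$$
$$\mathbb E[\phi S]=\sum_{w\in\mathcal W_+}wu\iint\kappa'(v_w+xb)f(b)\,\mathrm db\,\mu_w(\mathrm dx).$$
So it is enough to show that $\mu_w=0$ for every $w\in\mathcal W_+$. Suppose otherwise. Discard the zero measures, and let $w_*$ have the largest remaining value $v=v_{w_*}>0$.

Fix $\theta\in\mathbb R^d$, and choose $T$ with $|X\theta|\le T$. The function $\zeta\mapsto H(\zeta\theta)$ is holomorphic outside the closed set
$$\{\zeta\in\mathbb C:\ v_w+t\zeta=\mathrm i\pi m\text{ for some remaining }w,\ t\in[-T,T]\text{ and odd }m\}.$$
The complement of this set is star-shaped about zero, so the function is constant there.

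Consider the line $\mathcal L=(\mathrm i\pi-v)\mathbb R$. If $\mathrm i\pi m-v_w\in\mathcal L$, then $v_w=mv$, which forces $m=1$ and $w=w_*$. Near any non-zero point of $\mathcal L$, the only possibly singular part of $H(\zeta\theta)$ is therefore
$$-\int\frac{\mu^\theta(\mathrm dt)}{v+t\zeta-\mathrm i\pi},$$
where $\mu^\theta$ is the image of $\mu_{w_*}$ under $x\mapsto x\theta$. Because $H$ is constant on both sides of $\mathcal L$, this integral extends holomorphically across it.

Substitute $\zeta=(\mathrm i\pi-v)/y$. Then the Stieltjes transform $\int(t-y)^{-1}\mu^\theta(\mathrm dt)$ extends holomorphically across $\mathbb R\setminus\{0\}$. By Stieltjes inversion, $\mu^\theta$ is concentrated at zero. This holds for all $\theta$, so $\mu_{w_*}$ has a constant Fourier transform and is concentrated at the origin. Since $\Pr(X=0)=0$, it is zero, which is a contradiction. □

**Lemma D.2.** *For almost every $\alpha\in\mathbb R$ there is $C$ such that $|\kappa^{(j)}(\alpha)|\ge j!\,e^{-Cj}$ for all $j\ge1$.*

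*Proof.* The partial fraction expansion gives
$$|\kappa^{(j)}(\alpha)|/j!=2|\alpha-\mathrm i\pi|^{-j-1}\,|\cos((j+1)\vartheta)+O(\varsigma^j)|,$$
where $\vartheta=\arg(\alpha-\mathrm i\pi)$ and $\varsigma<1$ depends on $\alpha$. By the Borel–Cantelli lemma, for almost every $\vartheta$ the cosine exceeds $j^{-2}$ in absolute value for all large $j$. The map $\alpha\mapsto\vartheta$ is a diffeomorphism onto an interval. Finally, only countably many $\alpha$ are zeros of some $\kappa^{(j)}$. □

**Lemma D.3.** *Let $W\equiv1$, let $\alpha$ be as in Lemma D.2, and let $\mathcal X=[-T,T]^d$. There is $C_1$ with the following property. For every $N\ge1$ and every polynomial $Q$ of degree at most $N$ with $Q(0)=0$ and $\sup_{\mathcal X}|Q|\le1$, there is $\nu\in C^s(\mathcal B)$ such that*
$$\int\nu=0,\qquad\|\nu\|_{C^s}\le e^{C_1N},\qquad\sup_{\mathcal X}|\mathcal K\nu-Q|\le e^{-N}.$$

*Proof.* The monomial coefficients $Q_\gamma$ of $Q$ are bounded by $e^{CN}$. Define a functional on functions of $b$ by
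$$\mathcal Dg=\sum_{1\le|\gamma|\le N}Q_\gamma\,\partial^\gamma g(0)/\kappa^{(|\gamma|)}(\alpha).$$
For $g_x(b)=\kappa(\alpha+xb)$ we have $\mathcal Dg_x=Q(x)$. Also $\mathcal D1=0$.

For $x\in\mathcal X$, the function $g_x$ is holomorphic and bounded by one on the tube $\max_l|\operatorname{Im}b_l|<\tau$, where $\tau=1/(dT)$. Let $b^*$ be the center of $\mathcal B$. The map with coordinates $\Phi_l(b)=\tanh\{\pi(b_l-b_l^*)/(4\tau)\}$ sends the tube biholomorphically onto the unit polydisc. Hence $g_x=\sum_\gamma g_{x,\gamma}\Phi^\gamma$ with $|g_{x,\gamma}|\le1$. Cauchy's estimates at $b=0$ and Lemma D.2 give $|\mathcal D\Phi^\gamma|\le e^{CN}\varsigma^{|\gamma|}$ for a fixed $\varsigma<1$.

There is $C_0=C_0(d,s)$ such that any prescribed moments of orders at most $2L$, bounded by $M$, are those of a $C^s$ function supported in $[-1,1]^d$ with $C^s$ norm at most $C_0^LM$. To see this, multiply the weight $\prod_l(1-y_l^2)^{s+1}$ by the required combination of its orthonormal polynomials. Their monomial coefficients grow at most geometrically in the degree.

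For a small $\eta>0$, use this to choose $\tilde\nu$ with moments $\eta^{-|\gamma|}\mathcal D\Phi^\gamma$ for $|\gamma|\le L$ and zero moments for $L<|\gamma|\le2L$. Put
$$\nu(b)=\eta^{-d}\,\tilde\nu(\Phi(b)/\eta)\det\Phi'(b).$$
For small $\eta$ this is supported in $\mathcal B$. It satisfies $\int\Phi^\gamma\nu=\mathcal D\Phi^\gamma$ for $|\gamma|\le L$, so in particular $\int\nu=0$. It also satisfies $\int\Phi^\gamma\nu=0$ for $L<|\gamma|\le2L$. Consequently,
$$|\mathcal K\nu-Q|\le e^{CN}\sum_{|\gamma|>L}\varsigma^{|\gamma|}+e^{CN}C_0^L\eta^{-L}\sum_{|\gamma|>2L}\eta^{|\gamma|}.$$
For $\eta\le1/2$, the last sum is at most $2^d(2\eta)^{2L}$. Fix $\eta$ so small that also $4C_0\eta<1$. Taking $L$ to be a large fixed multiple of $N$ makes the right side at most $e^{-N}$. It also gives $\|\nu\|_{C^s}\le e^{C_1N}$. □

### D.2 Proof of Theorem 4.3

The set $\Theta_s$ is open in a closed affine subspace of a Banach space, so it is a Baire space. For integers $M\ge1$, let
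$$\mathcal E_M=\Big\{(\alpha,f):\ \sup_{n\ge M}\Pr\nolimits_{\alpha,f}(\sqrt n\,|T_n-u'\alpha|>M)\le1/4\Big\}.$$
Each probability is lower semicontinuous in $(\alpha,f)$ by Fatou's lemma, so $\mathcal E_M$ is closed. The set in the theorem is contained in $\bigcup_M\mathcal E_M$. It therefore suffices to show that each $\mathcal E_M$ has empty interior.

Suppose otherwise, and choose an interior point $(\alpha,f)$ with $\alpha$ generic. Put $t=3M/\sqrt n$. By Lemma D.1, there is a fixed $\nu$ for which (9) is below $1/2$ for all large $n$. For large $n$, the point $(\alpha+tu,f-t\nu)$ also lies in $\mathcal E_M$. The events $\{\sqrt n|T_n-u'\alpha|\le M\}$ and $\{\sqrt n|T_n-u'\alpha-t|\le M\}$ are disjoint, and each has probability at least $3/4$ under its own parameter. So the total variation distance is at least $1/2$, which is a contradiction. □

### D.3 Proof of Theorem 4.4

*Part (i).* Choose $(\alpha,f)\in U$ with $\alpha$ as in Lemma D.2, and take $u=1$. Let $\mathcal X=[-T,T]^d$ contain the support of $X$. For odd $N$, the polynomial
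$$\Pi_N(x)=\prod_{l=1}^d\frac{\sin\{N\arcsin(x_l/T)\}}{Nx_l/T}$$
satisfies $\Pi_N(0)=1$ and $|\Pi_N|\le\prod_l\min\{1,T/(N|x_l|)\}$ on $\mathcal X$. The density of $X$ is bounded, so $\|\Pi_N\|_G\le CN^{-d/2}$.

Since $S$ is smooth, there is a polynomial $S_N$ of degree at most $N$ with $\sup_{\mathcal X}|S-S_N|\le CN^{-d/2}$. The polynomial $S_N(1-\Pi_N)$ is bounded uniformly in $N$, vanishes at zero, and has degree at most $(d+1)N$. After rescaling, Lemma D.3 provides $\nu$ with
$$\int\nu=0,\qquad\|\nu\|_{C^s}\le e^{C_2N},\qquad\|S-\mathcal K\nu\|_G\le CN^{-d/2}.$$
Let $N$ be the largest odd integer with $e^{C_2N}\le n^{1/8}$, and put $t=2cr_n$. Then $t\|\nu\|_{C^s}\to0$, so $(\alpha+t,f-t\nu)\in U$ for large $n$. The bound (9) is $Cc+o(1)$, which is below $1/2$ for small $c$ and large $n$. The two intercepts differ by $2cr_n$. So under at least one of the two parameters, any estimator errs by at least $cr_n$ with probability at least $1/4$.

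*Part (ii).* Run the first step of Section 3 on a small cube centered at zero on which the density of $X$ is bounded below. Use the degree $N=\lceil C_3\log n\rceil$. The functions $p_{\alpha,F}$ are holomorphic and bounded by one on a common complex neighborhood of the cube. For large $C_3$, Bernstein's approximation theorem makes the approximation error $O(n^{-1})$ uniformly in $(\alpha,F)$. So (7) holds uniformly.

The normalized Legendre polynomials are uniformly bounded at the center of their interval. Hence $\|\psi(0)\|^2\le CN^d$, and $\psi(0)'\bar\varepsilon$ has variance at most $CN^d/n$. Since $p_{\alpha,F}=\kappa(\alpha)$ at $x=0$, we get $\widehat p(0)-\kappa(\alpha)=O_{\mathrm p}(r_n)$ uniformly. Let $T_n$ minimize $|\kappa(t)-\widehat p(0)|$ over $t\in\mathcal A$. The claim follows because $\kappa^{-1}$ is Lipschitz on $\kappa(\mathcal A)$. □
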